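\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\KSD}{\mathrm{KSD}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
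\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}}

\begin{document}

\title{Sharp Limits of Kernel Stein Convergence Control\\
for Multivariate Generalized Gamma Convolutions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gonin, Masiello and Maume-Deschamps introduced a Kernel Stein Discrepancy (KSD)
for multivariate generalized gamma convolutions (MGGC). They proved that it
controls weak convergence when the Thorin measures have bounded first and second
moments. We determine how far this hypothesis can be relaxed, for laws with finite
mean and non-negative translation-invariant kernels with a positive spectral
density and a tail index $p$. These include the inverse multiquadric kernels and,
with $p=\infty$, the Gaussian and Mat\'ern kernels. Without a moment bound, control
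holds on convolutions of $n$ gamma variables in dimension $d$ if and only if
$\min(d,n,p)\le2$, and on the whole class if and only if $\min(d,p)<2$. We then find
how fast the KSD can vanish, as a function of $n$, while a mass $m$ escapes to
infinity. In the plane, with a Gaussian kernel of bandwidth $\sigma$, the answer is
$(2\sigma m+o(1))/\sqrt{\log n}$ for every target. For $d\ge3$, $p>2$, $0<m<1$ and a
target with finitely many atoms, it is of order $1/\log n$, although three atoms
suffice to lose all the mass.
\end{abstract}

% =====================================================================
\section*{Introduction}
% =====================================================================

A multivariate generalized gamma convolution is usually handled through an
approximation by a sum of finitely many gamma vectors
\citep{Miles2021,Laverny2021}. Neither law has an explicit density in general, so
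the quality of the approximation is hard to assess. \citet{Gonin2026} built a
Kernel Stein Discrepancy which only needs the Thorin measure $\nu$ of the target
$\PP_\nu$. Their Theorem~5.7 states that MGGC laws $\Q_N$ with Thorin measures
$\nu_N$ satisfy
\begin{equation}
 \KSD(\Q_N\,\|\,\PP_\nu)\to0
 \quad\Longrightarrow\quad \Q_N\to\PP_\nu\ \text{weakly},
 \tag{C}\label{eq:control}
\end{equation}
provided that $\sup_N\int(|s|+|s|^2)\,\nu_N(\dd s)<\infty$. This proviso makes the
sequence tight in advance. We ask what the discrepancy guarantees without it.

The answer depends on the dimension $d$, on the decay $|x|^{-p}$ of the kernel and
on the number $n$ of atoms of $\nu_N$. We work with laws of finite mean and with the
kernels of Definition~\ref{def:kernel}, which cover the three families proposed by
\citet[Remark~5.8]{Gonin2026}. For fixed $n$, we prove that \eqref{eq:control} holds
exactly when $\min(d,n,p)\le2$. When $n$ may grow, it holds exactly when
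$\min(d,p)<2$. So in the plane the Gaussian kernel controls convergence for every
fixed number of atoms, but not on the union of these classes.

Our main results measure this gap. When \eqref{eq:control} fails, a mass $m>0$
escapes to infinity. For $0<m<1$, the table gives the fastest rate at which the KSD
of laws with $n$ atoms can then tend to zero. Each rate is both a lower bound and
attained by an example.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{llll}
\hline
Dimension and kernel & Target & Fastest rate & Theorem\\
\hline
$\min(d,p)<2$ & any & no mass can escape & \ref{thm:range}\\
$d=2$, $p=2$ & any & order $(\log\log n)^{-1/2}$ & \ref{thm:critical}\\
$d\ge3$, $p=2$ & any & order $(\log n)^{-1/2}$ & \ref{thm:critical}\\
$d=2$, $p>2$ & any & $\sim m\,(\frac2\pi\int k)^{1/2}(\log n)^{-1/2}$ & \ref{thm:plane}\\
$d\ge3$, $p>2$ & finitely many atoms & order $(\log n)^{-1}$ & \ref{thm:high}\\
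\hline
\end{tabular}
\end{center}
For instance, hiding the escape of a mass $m$ from the planar Gaussian KSD at a
level $\varepsilon\to0$ takes $\exp\{(4\sigma^2m^2+o(1))/\varepsilon^2\}$ atoms. We
also show that when $\min(d,p)\ge2$ the moment bound can be lowered to any moment
growing faster than the logarithm, and not to the logarithm itself.

Section~\ref{sec:background} fixes the setting and discusses earlier work.
Section~\ref{sec:tools} proves the two tools that bring in the number of atoms.
Section~\ref{sec:range} finds the exact range of \eqref{eq:control}, and
Section~\ref{sec:rates} establishes the rates. Two computations are left to the
Appendix.

% =====================================================================
\section{Background on MGGC and KSD}
\label{sec:background}
% =====================================================================

We refer to \citet{Bondesson1992} and \citet{Laverny2021} for gamma convolutions.
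Kernel Stein discrepancies are due to \citet{Chwialkowski2016}, \citet{Liu2016} and
\citet{Gorham2017}; see \citet{Liu2026} for a recent account. The Stein operator used
here is an instance of the non-local operators for infinitely divisible laws studied
by \citet{Arras2018}.

Apart from \citet{Gonin2026}, the closest work concerns the Langevin operator.
\citet[Theorems~5--8]{Gorham2017} prove convergence control for distantly
dissipative targets in dimension one, along tight sequences, and for inverse
multiquadric kernels with $p<2$. They also show that light-tailed kernels fail for a
Gaussian target when $d\ge3$. \citet{Barp2024} give more general conditions for
separation and tightness. The cases $\min(d,p)<2$ and $\min(d,n,p)>2$ of our
Theorem~\ref{thm:range} rest on the mechanisms found by Gorham and Mackey. In those
papers the approximating laws are arbitrary. To our knowledge, the effect of the
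number of Thorin atoms and the rates in the table have not been studied.

\subsection{Gamma convolutions with finite mean}

We write $|x|$ for the Euclidean norm, $|x|_1=\sum_i|x_i|$, and
$\widehat\rho(t)=\int e^{\im\ip tx}\rho(\dd x)$.

\begin{definition}[The classes $\G_d$ and $\G_{d,n}$]
Let $\eta$ be a positive measure on $\R_+^d\setminus\{0\}$ with
$\int|s|\,\eta(\dd s)<\infty$. The MGGC law $\PP_\eta$ with Thorin measure $\eta$ has
characteristic function
\[
 \varphi_\eta(t)=\exp\Bigl(-\int\log(1-\im\ip st)\,\eta(\dd s)\Bigr).
\]
We denote by $\G_d$ the set of these laws, and by $\G_{d,n}$ the subset for which
$\eta$ consists of at most $n$ atoms. We put $\G_{d,\infty}=\G_d$.
\end{definition}

Let $E$ be a standard exponential variable. To $\eta$ we attach the $\R_+^d$-valued
measure
\[
 \mu_\eta=\int s\,\mathrm{Law}(Es)\,\eta(\dd s),
 \qquad
 \widehat\mu_\eta(t)=\int\frac{s}{1-\im\ip st}\,\eta(\dd s).
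\]
Since $\nabla\varphi_\eta=\im\,\widehat\mu_\eta\varphi_\eta$, the vector measure
$x\PP_\eta(\dd x)$ satisfies
\begin{equation}
 x\PP_\eta=\PP_\eta*\mu_\eta. \label{eq:bias}
\end{equation}
For $\tau>0$ we shall use the Laplace exponent
\[
 \Psi_\eta(\tau)=-\log\int e^{-\tau|x|_1}\,\PP_\eta(\dd x)
 =\int\log(1+\tau|s|_1)\,\eta(\dd s).
\]
Markov's inequality applied to $1-e^{-|x|_1/R}$ gives
\begin{equation}
 \PP_\eta(|x|>R)\le2\Psi_\eta(1/R). \label{eq:tail}
\end{equation}

\begin{example}[Spherical Thorin measures]
For $h\in\{2,3\}$ with $h\le d$, identify $\R^h$ with the span of the first $h$
coordinates. Let $\zeta_{h,v}$ be the uniform probability on
$\{s\in\R_+^h:|s|=e^v\}$, and write $\mu_{h,v}=\mu_{\zeta_{h,v}}$. In polar
coordinates one finds that $\mu_{h,v}$ has the density
\begin{equation}
 \frac2\pi\,\frac{x}{|x|^h}\exp(-e^{-v}|x|),\qquad x\in\R_+^h. \label{eq:shell}
\end{equation}
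\end{example}

\subsection{Kernels and discrepancy}

\begin{definition}[Kernel with tail index $p$]
\label{def:kernel}
We consider kernels $K(x,y)=k(x-y)I_d$ such that:
\begin{enumerate}[label=(K\arabic*)]
\item $k=\widehat\lambda$, where $\lambda$ is an even probability density which is
bounded away from zero on every ball;
\item $k\ge0$;
\item either $k(x)(1+|x|)^p$ lies between two positive constants for some
$p\in(0,\infty)$, or $k$ decays faster than every power, in which case $p=\infty$.
\end{enumerate}
\end{definition}

The Gaussian kernel $e^{-|x|^2/(2\sigma^2)}$ and the Mat\'ern kernels have
$p=\infty$. The inverse multiquadric kernel $(1+|x|^2/\sigma^2)^{-p/2}$ has tail
index $p$.

\medskip
\noindent\emph{Throughout the paper we fix such a kernel and a target
$\PP_\nu\in\G_d$ with $\nu\ne0$.} We put $b=\int|s|\,\nu(\dd s)$. The positive
constants $c,C$ depend only on $d$, $k$ and $\nu$. Constants implied by $O(\cdot)$
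may also depend on the mass $m$.

For a finite scalar or vector measure $\rho$, let
\[
 \|\rho\|_k^2=\sum_i\iint k(x-y)\,\rho_i(\dd x)\rho_i(\dd y)
 =\int|\widehat\rho(t)|^2\lambda(t)\,\dd t.
\]
Convolution with a probability does not increase this norm. By (K2), on measures
with non-negative components the norm is monotone and its square is superadditive.

The Stein operator of \citet[Theorem~4.2]{Gonin2026} is
\[
 (\mathcal T_\nu f)(x)=\ip x{f(x)}-\int\E\ip s{f(x+Es)}\,\nu(\dd s).
\]
Their discrepancy, which we shorten to $\KSD(\Q)$, is the supremum of
$|\E_\Q\mathcal T_\nu f|$ over the unit ball of the reproducing kernel Hilbert space
$\mathcal H_K$. Now $\E_\Q\mathcal T_\nu f$ is the integral of $f$ against
$x\Q-\Q*\mu_\nu$. Hence, for $\Q=\PP_\eta$,
\begin{equation}
 \KSD(\Q)^2=\|x\Q-\Q*\mu_\nu\|_k^2=\|\Q*(\mu_\eta-\mu_\nu)\|_k^2
 =\int\Bigl|\nabla\frac{\varphi_\eta}{\varphi_\nu}\Bigr|^2|\varphi_\nu|^2\lambda\,\dd t.
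 \label{eq:ksd}
\end{equation}
We call $\En(\Q)=\|x\Q\|_k$ the \emph{energy} of $\Q$. The measure $|x|_1\Q$ is the
sum of the components of $x\Q$, so its norm is at most $\sqrt d\,\En(\Q)$. For every
$r>0$ we thus have
\begin{equation}
 |\KSD(\Q)-\En(\Q)|\le b\|\Q\|_k\le b,
 \qquad
 \|\Q\|_k\le\Q(|x|\le r)+\sqrt d\,\En(\Q)/r. \label{eq:energy}
\end{equation}
In particular,
\begin{equation}
 \text{if $\Q_N\to0$ vaguely, then}\quad
 \KSD(\Q_N)\to0\iff\En(\Q_N)\to0. \label{eq:total}
\end{equation}

\subsection{Escaping sequences}

\begin{definition}[Escaping sequence]
Let $m\in[0,1]$. A sequence $(\Q_N)$ in $\G_d$ is \emph{$m$-escaping} if
$\KSD(\Q_N)\to0$ and $\Q_N\to(1-m)\PP_\nu$ vaguely.
\end{definition}

\begin{proposition}[Loss of mass is the only obstruction]
\label{prop:vague}
Every sequence in $\G_d$ whose KSD tends to zero has a subsequence which is
$m$-escaping for some $m\in[0,1]$. In particular, \eqref{eq:control} holds for tight
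sequences.
\end{proposition}

\begin{proof}
The functions $\varphi_{\nu_N}/\varphi_\nu$ are uniformly bounded on every ball. By
\eqref{eq:ksd} and (K1), their gradients tend to zero in $L^2$ of every ball. By
Poincar\'e's inequality, a subsequence converges in $L^2_{\mathrm{loc}}$ to a
constant $z$. As $|\varphi_{\nu_N}|\le1$, Parseval's formula gives
$\int g\,\dd\Q_N\to z\int g\,\dd\PP_\nu$ for every Schwartz function $g$. So
$z\in[0,1]$ and the subsequence converges vaguely to $z\PP_\nu$.
\end{proof}

Since $e^{-\tau|x|_1}$ vanishes at infinity, an $m$-escaping sequence satisfies
\begin{equation}
 e^{-\Psi_{\nu_N}(\tau)}\longrightarrow(1-m)\,e^{-\Psi_\nu(\tau)},
 \qquad\tau>0. \label{eq:laplace}
\end{equation}

% =====================================================================
\section{Energy of finite gamma convolutions}
\label{sec:tools}
% =====================================================================

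\subsection{A spread inequality}

A large jump of a finite gamma convolution falls on one of $n$ rays, and mass near a
long ray has a high energy. This limits the range of scales that the law can occupy.

\begin{proposition}[Spread inequality]
\label{prop:spread}
Let $1\le n\le\infty$, $\Q=\PP_\eta\in\G_{d,n}$ and $q=\min(d,n,p)$. Then
\begin{equation}
 \Q(r<|x|\le2r)\le C\,\En(\Q)\,r^{q/2-1},\qquad r\ge1. \label{eq:annulus}
\end{equation}
If $n<\infty$, then also
\begin{equation}
 \Q(|x|\le r)\,\Psi_\eta(1/R)\le C\,\En(\Q)\sqrt{\frac{n\,r^{q-1}}{R}},
 \qquad1\le r\le R. \label{eq:spread}
\end{equation}
\end{proposition}

\begin{proof}
\step{Step 1: measures carried by a ball.}
The span $V$ of the support of $\eta$ carries $\Q$, and $\dim V\le\min(d,n)$. Let
$\rho\ge0$ be carried by a ball of $V$ of radius $2r$, with $r\ge1$. Split this ball
into at most $Cr^{\dim V}$ cells, on each of which $k(x-y)\ge1/2$. Superadditivity
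and the Cauchy--Schwarz inequality give $\|\rho\|_k^2\ge cr^{-\dim V}\rho(\R^d)^2$.
If $p<\infty$, we also have $k(x-y)\ge cr^{-p}$ on the whole ball. Therefore
\begin{equation}
 \|\rho\|_k^2\ge c\,r^{-q}\rho(\R^d)^2. \label{eq:ball}
\end{equation}
Taking $\rho=|x|_1\one_{\{r<|x|\le2r\}}\Q$ proves \eqref{eq:annulus}.

\step{Step 2: one atom.}
Let $s$ be an atom of $\eta$, and split $[0,1]$ into $M=\lceil|s|/r\rceil$ equal
intervals. Let $X\sim\Q$ be independent of $E$. Restrict the law of $X+Es$ to the
event that $|X|\le r$ and $E$ lies in a given interval. This measure has mass at
least $\Q(|x|\le r)/(eM)$ and is carried by a ball of $V$ of radius $2r$. Summing
\eqref{eq:ball} over the intervals, and using $M\le(r+|s|)/r$, we get
\[
 \|\Q*\mathrm{Law}(Es)\|_k^2\ge c\,\Q(|x|\le r)^2\,\frac{r^{1-q}}{r+|s|}.
\]

\step{Step 3: summing over the atoms.}
Write $\eta=\sum_{j\le n}\alpha_j\delta_{s_j}$. By \eqref{eq:bias} and
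superadditivity,
\[
 \En(\Q)^2\ge c\,\Q(|x|\le r)^2\,r^{1-q}\sum_j\frac{\alpha_j^2|s_j|^2}{r+|s_j|}.
\]
On the other hand, $\log(1+u)\le u/\sqrt{1+u}$ and $r\le R$, so
\[
 \Psi_\eta(1/R)\le\sqrt d\,\sum_j\alpha_j\log\Bigl(1+\frac{|s_j|}R\Bigr)
 \le\sqrt{\frac dR}\,\sum_j\frac{\alpha_j|s_j|}{\sqrt{r+|s_j|}}.
\]
The Cauchy--Schwarz inequality gives \eqref{eq:spread}.
\end{proof}

\begin{corollary}[Location of the escaping mass]
\label{cor:window}
Assume $\min(d,p)=2$. Let $\Q_N\in\G_{d,n_N}$ be $m$-escaping, with $n_N<\infty$. For
every $A\ge2$ there are radii $r_N\ge A$ such that
\[
 \liminf_N\Q_N\bigl(r_N\le|x|\le An_Nr_N\bigr)\ge m-CA^{-1/4}.
\]
\end{corollary}

\begin{proof}
Let $r_N$ be the least $r\ge A$ with $\Q_N(|x|\le r)\ge A^{-1/4}$. Then
$\Q_N(|x|<r_N)\le A^{-1/4}+\Q_N(|x|\le A)$, and the last term has upper limit at most
$1-m$. By \eqref{eq:energy}, $\limsup\En(\Q_N)\le b$. Since $q\le2$, inequalities
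\eqref{eq:tail} and \eqref{eq:spread} give
$\limsup\Q_N(|x|>An_Nr_N)\le CA^{1/4}A^{-1/2}$.
\end{proof}

\subsection{From diffuse to atomic Thorin measures}

Our examples add to $\nu$ a small diffuse measure $\omega$ which reaches the scale
$e^L$. The next result shows that about $e^L$ atoms are enough to imitate it, in
agreement with \eqref{eq:spread}. The proof uses Maurey's sampling argument
\citep{Pisier1981}. Put $t^*=t/\max(1,|t|)$ and
\[
 I(\omega)=\Bigl(\int|\varphi_\omega(t^*)|^2\,|\widehat\mu_\omega(t)|^2
 \lambda(t)\,\dd t\Bigr)^{1/2}\le\|\mu_\omega\|_k.
\]

\begin{proposition}[Discretisation]
\label{prop:discrete}
Assume $p\ge2$. Let $0<m<1$ and $\ell=-\log(1-m)$. For all large $L$, let $\omega_L$
be a measure on $\{s\in\R_+^d:1\le|s|\le e^L\}$ such that, as $L\to\infty$,
\[
 \omega_L(\R^d)\to0,\qquad\int\log|s|\,\omega_L(\dd s)=\ell,\qquad I(\omega_L)\to0.
\]
Then there are numbers $L_n\sim\log n$ and an $m$-escaping sequence
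$\Q_n\in\G_{d,n}$ with
\[
 \KSD(\Q_n)\le I(\omega_{L_n})+O(L_n^{-2}).
\]
\end{proposition}

\begin{proof}
Let $M=\lfloor n/2\rfloor$ and define $L=L_n$ by $L^4e^L=M$. Write $\omega=\omega_L$
and $a=\omega(\R^d)$. We may assume $a\le1$.

\step{Step 1: sampling the target.}
Draw $S_1,\dots,S_M$ independently from $|s|\nu(\dd s)/b$, and let
$\nu'=\frac bM\sum_i|S_i|^{-1}\delta_{S_i}$. Then $\mu_{\nu'}$ is an average of
independent terms with mean $\mu_\nu$ and norm at most $b$. We can thus fix a
realisation with $\|\mu_{\nu'}-\mu_\nu\|_k\le b/\sqrt M$. The laws $\PP_{\nu'}$ have
bounded means, so they converge weakly to $\PP_\nu$ by \eqref{eq:ksd} and
Proposition~\ref{prop:vague}.

\step{Step 2: sampling $\omega$.}
Now draw the $S_i$ from $\omega/a$. Let $\omega'=\frac aM\sum_i\delta_{S_i}$ and
$\Delta=\int\log|s|\,\dd\omega'-\ell$. If $E'$ is an independent copy of $E$, then
\[
 \|\mu_{\delta_s}\|_k^2=|s|^2\,\E k((E-E')s)\le|s|^2\int_\R k(us)\,\dd u\le C|s|.
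\]
Hence $\E\|\mu_{\omega'}-\mu_\omega\|_k^2\le Ce^L/M=CL^{-4}$. Also
$\E\Delta^2\le L^2/M$.

For fixed $t$, the variable $Y=2a\log|1-\im\ip{S_1}{t^*}|$ lies in $[0,2L+2]$. The
function $|\varphi_{\omega'}|$ is non-increasing along rays, and
$e^{-y}\le1-y+y^2/2$ for $y\ge0$. Therefore
\[
 \E|\varphi_{\omega'}(t)|^2\le\bigl(\E e^{-Y/M}\bigr)^M
 \le e^{-\E Y+CL^2/M}=|\varphi_\omega(t^*)|^2e^{CL^2/M}.
\]
By \eqref{eq:bias},
$\En(\PP_{\omega'})\le\|\mu_{\omega'}-\mu_\omega\|_k+\|\PP_{\omega'}*\mu_\omega\|_k$.
Taking expectations, we see that some realisation satisfies
\[
 \En(\PP_{\omega'})+|\Delta|\le I(\omega)+O(L^{-2}).
\]

\step{Step 3: conclusion.}
Let $\Q_n=\PP_{\nu'+\omega'}$. By \eqref{eq:ksd} and \eqref{eq:bias},
$\KSD(\Q_n)\le b/\sqrt M+\En(\PP_{\omega'})$, which is the stated bound. Moreover
$\Psi_{\omega'}(1)=\ell+\Delta+O(a)\to\ell$ and $\Psi_{\nu'}(1)\to\Psi_\nu(1)$. By
Proposition~\ref{prop:vague} and \eqref{eq:laplace}, every vague limit point of
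$(\Q_n)$ equals $e^{-\ell}\PP_\nu$.
\end{proof}

% =====================================================================
\section{Weak convergence from the KSD without a moment bound}
\label{sec:range}
% =====================================================================

\paragraph{Scope.}
As in Theorem~5.7 of \citet{Gonin2026}, the Stein operator is fixed and the law
$\Q_N$ varies. Their minimum-discrepancy estimator varies the operator instead, and
the results below do not bear on its consistency.

\begin{theorem}[Exact range of convergence control]
\label{thm:range}
Let the kernel satisfy (K1)--(K3), and let $\PP_\nu\in\G_d$.
\begin{enumerate}[label=(\roman*)]
\item For $n<\infty$, \eqref{eq:control} holds for all sequences in $\G_{d,n}$ if and
only if $\min(d,n,p)\le2$. If $\min(d,n,p)>2$, then $\G_{d,n}$ contains a
$1$-escaping sequence, but no $m$-escaping sequence with $0<m<1$.
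\item \eqref{eq:control} holds for all sequences in $\G_d$ if and only if
$\min(d,p)<2$. If $\min(d,p)\ge2$, there is an $m$-escaping sequence of finite gamma
convolutions for every $0<m<1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $q=\min(d,n,p)$, with $n=\infty$ in case (ii). By Proposition~\ref{prop:vague},
we must decide whether $m$-escaping sequences with $m>0$ exist. Along such a sequence
the energy is bounded, by \eqref{eq:energy}.

\step{Step 1: no escape if $q<2$.}
Summing \eqref{eq:annulus} over dyadic annuli gives
$\Q(|x|>r)\le C\En(\Q)r^{q/2-1}$. So the sequence is tight and $m=0$.

\step{Step 2: no partial escape if $n<\infty$.}
If $m<1$, there is $r\ge1$ with $\liminf\Q_N(|x|\le r)>0$. Then \eqref{eq:tail} and
\eqref{eq:spread} give tightness, so $m=0$.

\step{Step 3: no total escape if $n<\infty$ and $q=2$.}
Suppose $m=1$. Then $\En(\Q_N)\to0$ by \eqref{eq:total}. Let $r_N$ be the least
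$r\ge1$ with $\Q_N(|x|\le r)\ge1/2$. We have $r_N\to\infty$, so
$\Q_N(|x|>r_N/2)>1/2$ for large $N$. But \eqref{eq:annulus} with $r=r_N/2$, together
with \eqref{eq:tail} and \eqref{eq:spread} with $r=R=r_N$, bounds this probability by
$C\sqrt n\,\En(\Q_N)$. This is a contradiction.

\step{Step 4: total escape with three atoms if $q>2$.}
Let $\Q_N\in\G_{d,3}$ be the law of $N(E_1,E_2,E_3,0,\dots,0)$, where the $E_i$ are
independent standard exponential variables. It tends vaguely to zero. Choose
$2<p'<\min(p,3)$. Since $k(z)\le C|z|^{-p'}$,
\[
 \En(\Q_N)^2\le CN^{2-p'}\iint_{\R_+^3\times\R_+^3}
 \frac{\ip xy\,e^{-|x|_1-|y|_1}}{|x-y|^{p'}}\,\dd x\,\dd y\longrightarrow0.
\]
By \eqref{eq:total}, the sequence is $1$-escaping.

\step{Step 5: partial escape if $\min(d,p)\ge2$.}
Splitting the integral at $|y|=|x|/2$ and $|y|=2|x|$ shows that
\[
 \int_{\R^2}\frac{\dd y}{|y|(1+|x-y|)^2}\le C\,\frac{\log(2+|x|)}{1+|x|}.
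\]
By \eqref{eq:shell}, the scalar product associated with $\|\cdot\|_k$ therefore
satisfies $\ip{\mu_{2,v}}{\mu_{2,v'}}_k\le Cv^2$ for $1\le v\le v'$. Let
$\ell=-\log(1-m)$, $J=\lfloor\frac12\log_2L\rfloor$, $v_i=2^{-i}L$ and
\[
 \omega_L=\frac\ell J\sum_{i=1}^J\frac{\zeta_{2,v_i}}{v_i}.
\]
This measure has mass at most $\ell/\sqrt L$, and $\int\log|s|\,\dd\omega_L=\ell$.
Finally,
\begin{equation}
 I(\omega_L)^2\le\|\mu_{\omega_L}\|_k^2
 \le\frac{C\ell^2}{J^2}\sum_{i,j=1}^J2^{-|i-j|}=O\Bigl(\frac1{\log L}\Bigr).
 \label{eq:loglog}
\end{equation}
Proposition~\ref{prop:discrete} provides the required sequence.
\end{proof}

\begin{corollary}[The weakest moment condition]
Assume $\min(d,p)\ge2$, and let $w:[0,\infty)\to[1,\infty)$ be non-decreasing. Then
\eqref{eq:control} holds for all sequences in $\G_d$ such that
\[
 \sup_N\int w(|s|)\log(1+|s|)\,\nu_N(\dd s)<\infty
\]
if and only if $w$ is unbounded.
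\end{corollary}

\begin{proof}
If $w$ is unbounded, the ratio of $\log(1+|s|_1/R)$ to $w(|s|)\log(1+|s|)$ tends to
zero uniformly in $s$ as $R\to\infty$. The sequence is then tight by \eqref{eq:tail}.
If $w$ is bounded, a $\frac12$-escaping sequence satisfies the condition, because
$\Psi_{\nu_N}(1)$ is bounded by \eqref{eq:laplace}.
\end{proof}

% =====================================================================
\section{Sharp rates in the number of atoms}
\label{sec:rates}
% =====================================================================

In this section $3\le n_N<\infty$, and $\ell=-\log(1-m)$ when $m<1$.

\subsection{The planar case}

\begin{theorem}[Exact constant in the plane]
\label{thm:plane}
Let $d=2$, $p>2$, $\kappa=\int_{\R^2}k$ and $0<m\le1$. For every target in $\G_2$,
every $m$-escaping sequence $\Q_N\in\G_{2,n_N}$ satisfies
\begin{equation}
 \liminf_N\ \KSD(\Q_N)\sqrt{\log n_N}\ \ge\ m\sqrt{2\kappa/\pi}. \label{eq:plane}
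\end{equation}
Conversely, there is an $m$-escaping sequence $\Q_n\in\G_{2,n}$ such that
$\KSD(\Q_n)\sqrt{\log n}\to m\sqrt{2\kappa/\pi}$.
\end{theorem}

\begin{remark}[A replacement for the moment bound]
In this setting, $\KSD(\Q_N)=o((\log n_N)^{-1/2})$ implies weak convergence, with no
condition on the shapes or the scales. The $o$ cannot be replaced by $O$. For the
Gaussian kernel, $\kappa=2\pi\sigma^2$ and the right-hand side of \eqref{eq:plane} is
$2\sigma m$.
\end{remark}

Both halves of the proof use the logarithmic profile from the classical proof that a
point has zero capacity in the plane. The example must realise this profile inside
the Thorin class.

\begin{proof}
As $k$ is integrable and non-negative, we may take $\lambda$ continuous, with
$\lambda\le\lambda(0)=\kappa/(2\pi)^2$.

\step{Step 1: a test function.}
Fix $0<\delta<1/2$. Let $\chi$ be a Schwartz probability density whose Fourier
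transform is supported where $\lambda\ge(1-\delta)\lambda(0)$. For $2\le r\le R$, let
$S$ be the set of points with modulus in $[r/2,2R]$ and argument in
$[-\delta,\pi/2+\delta]$. Put
\[
 g(x)=\frac{x}{|x|^2}\one_S(x),\qquad f=g*\chi.
\]
Then $|g|\le2/r$, $|f|\le2/r$ and $\|g\|_{L^2}^2=(\pi/2+2\delta)\log(4R/r)$.
Parseval's formula and the Cauchy--Schwarz inequality give
\[
 |\E_\Q\mathcal T_\nu f|^2\le\frac{\KSD(\Q)^2}{(2\pi)^4}
 \int\frac{|\widehat f|^2}{\lambda}\,\dd t
 \le\KSD(\Q)^2\,\frac{\|g\|_{L^2}^2}{(1-\delta)\kappa}.
\]
Writing $x=(x-y)+y$ in the convolution, we find
$|\ip x{f(x)}-(\one_S*\chi)(x)|\le C_\delta/r$, where $C_\delta$ may also depend on
$\delta$. The integral term of $\mathcal T_\nu f$ is at most $2b/r$ in absolute
value. If $x\in\R_+^2$ and $r\le|x|\le R$, then $S$ contains the disc with centre $x$
and radius $r\sin\delta$, so $(\one_S*\chi)(x)\ge1-C_\delta/r$. Elsewhere
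$\one_S*\chi\ge0$. Hence
\begin{equation}
 \Q(r\le|x|\le R)\le
 \KSD(\Q)\sqrt{\frac{(\pi/2+2\delta)\log(4R/r)}{(1-\delta)\kappa}}+\frac{C_\delta}r.
 \label{eq:test}
\end{equation}

\step{Step 2: the lower bound.}
Apply \eqref{eq:test} to the annuli of Corollary~\ref{cor:window}, for which
$R/r=An_N$. Since $\KSD(\Q_N)\to0$, the term $\log(4A)$ disappears in the limit, and
\[
 m-CA^{-1/4}-\frac{C_\delta}A\le
 \sqrt{\frac{\pi/2+2\delta}{(1-\delta)\kappa}}\ \liminf_N\KSD(\Q_N)\sqrt{\log n_N}.
\]
Letting $A\to\infty$ and then $\delta\to0$ proves \eqref{eq:plane}.

\step{Step 3: the extremal Thorin measure.}
Let $m<1$. We want the escaping mass to be spread evenly in angle and in
$\log|x|\in[0,L]$. For $v\in[0,L]$, set
\[
 F(v)=1-m+\frac{mv}L,\qquad a(v)=\frac{F'(v)}{F(v)}=\frac m{LF(v)}.
\]
Then $a'=-a^2$ and $a(0)=O(1/L)$. Define
\[
 \omega_L=a(L)\,\zeta_{2,L}+\int_0^La(v)^2\zeta_{2,v}\,\dd v.
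\]
We have $\omega_L(\log|s|\ge v)=a(v)$, so
\begin{equation}
 \int(\log|s|-u)_+\,\omega_L(\dd s)=\int_u^La(v)\,\dd v=-\log F(u),
 \qquad0\le u\le L. \label{eq:profile}
\end{equation}
In particular $\omega_L$ has mass $a(0)\to0$, and $\int\log|s|\,\dd\omega_L=\ell$.

\step{Step 4: computing $I(\omega_L)$.}
Let $u(t)=\min\{L,\log_+(1/|t|)\}$. If $\vartheta$ is the angle between $s$ and $t$,
then
\[
 \log|1-\im\ip s{t^*}|\ge\log_+(|s||t^*|)+\log|\cos\vartheta|.
\]
The last term is integrable in $\vartheta$, so \eqref{eq:profile} gives
\begin{equation}
 |\varphi_{\omega_L}(t^*)|\le e^{Ca(0)}F(u(t)). \label{eq:phi}
\end{equation}
Write $H_v=\widehat\mu_{2,v}$. Since
$a(u(t))=a(L)+\int_0^La(v)^2\one_{\{|t|>e^{-v}\}}\dd v$,
\[
 \widehat\mu_{\omega_L}(t)=a(u(t))H_L(t)
 +\int_0^La(v)^2\bigl(H_v(t)-H_L(t)\one_{\{|t|>e^{-v}\}}\bigr)\,\dd v.
\]
Appendix~\ref{app:fourier} shows that the function in parentheses is bounded in
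$L^2(\dd t)$, uniformly in $v\le L$. So the last integral has norm $O(1/L)$ in
$L^2(\lambda)$. Using \eqref{eq:phi} and $Fa=m/L$, we obtain
\[
 I(\omega_L)\le e^{Ca(0)}\,\frac mL\,\|\mu_{2,L}\|_k+O(1/L).
\]
By \eqref{eq:shell}, the restriction of $\mu_{2,L}$ to the unit disc has norm at most
$1$. As $\lambda\le\kappa/(2\pi)^2$, Plancherel's formula bounds the squared norm of
the rest by
\[
 \kappa\,\frac4{\pi^2}\,\frac\pi2\int_1^\infty\exp(-2e^{-L}r)\,\frac{\dd r}r
 =\frac{2\kappa}\pi L+O(1).
\]
Thus $I(\omega_L)\le(m+o(1))\sqrt{2\kappa/(\pi L)}$.

\step{Step 5: conclusion.}
For $m<1$, Proposition~\ref{prop:discrete} and \eqref{eq:plane} give the required
sequence. For $m=1$, take its $n$-th term from the sequence built for a mass $m_n<1$,
where $m_n\uparrow1$ slowly enough. This diagonal choice is possible because vague
convergence of sub-probability measures is metrisable.
\end{proof}

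\subsection{Dimension three and higher}

When $d\ge3$ and $p>2$, three atoms suffice to lose all the mass. For a target with
finitely many atoms, losing a fixed part of it at level $\varepsilon$ takes
$\exp(\Theta(1/\varepsilon))$ atoms.

\begin{theorem}[Partial escape in higher dimension]
\label{thm:high}
Let $d\ge3$ and $p>2$, and assume that $\nu$ consists of finitely many atoms. There
are constants $c,C>0$, independent of $m$, such that the following holds for $0<m<1$.
Every $m$-escaping sequence $\Q_N\in\G_{d,n_N}$ satisfies
\[
 \liminf_N\ \KSD(\Q_N)\log n_N\ \ge\ c\,(1-m)\log\frac1{1-m},
\]
and some $m$-escaping sequence $\Q_n\in\G_{d,n}$ satisfies
\[
 \limsup_n\ \KSD(\Q_n)\log n\ \le\ C\,(1-m)\log\frac1{1-m}.
\]
The second statement holds for every target in $\G_d$.
\end{theorem}

\begin{proof}
\step{Step 1: the KSD bounds the Thorin mass at large scales.}
Appendix~\ref{app:certificate} constructs a number $T$ and a bounded function $g$ on
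the unit ball, both depending only on $d$ and $\nu$, such that
\begin{equation}
 h(s)=\int_{|t|\le1}\frac{\ip st^2}{1+\ip st^2}\,g(t)\,\dd t
 \quad\text{satisfies}\quad h\ge\one_{\{|s|>T\}},\quad\int h\,\dd\nu=0.
 \label{eq:certificate}
\end{equation}
The fraction is the imaginary part of $\ip st/(1-\im\ip st)$. Hence
\[
 \nu_N(|s|>T)\le\int h\,\dd(\nu_N-\nu)
 \le C\Bigl(\int_{|t|\le1}|\widehat\mu_{\nu_N}-\widehat\mu_\nu|^2\,\dd t\Bigr)^{1/2}.
\]
For $|t|\le1$ we have $|1-\im\ip st|\le1+|s|_1$, so
$|\varphi_{\nu_N}(t)|\ge e^{-\Psi_{\nu_N}(1)}$. By \eqref{eq:ksd}, (K1) and
\eqref{eq:laplace}, for large $N$,
\begin{equation}
 \nu_N(|s|>T)\le\frac{C\,\KSD(\Q_N)}{1-m}. \label{eq:farmass}
\end{equation}

\step{Step 2: escape requires Thorin mass at large scales.}
For $0<\tau<1$ and $A\ge1$, treating $|s|\le T$ and $|s|>T$ separately gives
\[
 \log(1+\tau|s|_1)\le C\tau\log(1+|s|_1)+\one_{\{|s|>T\}}\log(An_N)
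 +\log\Bigl(1+\frac{|s|_1}{An_N}\Bigr).
\]
Integrate against $\nu_N$ and let $N\to\infty$. By \eqref{eq:laplace}, the left-hand
side has a limit which is at least $\ell$, and the first term on the right
contributes $O(\tau)$. Fix $r\ge1$ with $\liminf\Q_N(|x|\le r)>0$. For $A\ge r$, the
last term contributes $O(A^{-1/2})$ by \eqref{eq:spread}. Also
$\nu_N(|s|>T)\log A\to0$ by \eqref{eq:farmass}. Letting $\tau\to0$ and $A\to\infty$,
we get
\[
 \ell\le\liminf_N\ \nu_N(|s|>T)\log n_N.
\]
Together with \eqref{eq:farmass}, this is the lower bound.

\step{Step 3: the example.}
Take $\omega_L=(\ell/L)\,\zeta_{3,L}$. By scaling and rotation invariance,
$\int_{\R^3}|x|^{-2}|x-z|^{-2}\dd x=C/|z|$. Since $p>2$,
\begin{equation}
 \iint_{\R^3\times\R^3}\frac{k(x-y)}{|x|^2|y|^2}\,\dd x\,\dd y
 =C\int_{\R^3}\frac{k(z)}{|z|}\,\dd z<\infty. \label{eq:riesz}
\end{equation}
By \eqref{eq:shell} and dominated convergence, $(\mu_{3,L})$ is Cauchy for
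$\|\cdot\|_k$ as $L\to\infty$. So $\widehat\mu_{3,L}$ has a limit $H$ in
$L^2(\lambda)$. If $(t_1,t_2,t_3)\ne0$, then
\[
 -\log|\varphi_{\omega_L}(t^*)|\ge
 \frac\ell L\Bigl(L+\int\log|\ip s{t^*}|\,\zeta_{3,0}(\dd s)\Bigr)\longrightarrow\ell.
\]
It follows that $\limsup L\,I(\omega_L)\le\ell e^{-\ell}\|H\|_{L^2(\lambda)}$, and
Proposition~\ref{prop:discrete} applies.
\end{proof}

\begin{remark}[The lower bound needs a condition on the target]
Let $\nu=\int_0^\infty2e^{-2v}\zeta_{3,v}\,\dd v$. Define $u$ by $e^{-2u}=\ell/L$,
and let $\nu^u$ be the restriction of $\nu$ to $\{|s|\le e^u\}$. With $\omega_L$ as in
Step~3, the Cauchy property gives
\[
 \|\mu_{\nu^u+\omega_L}-\mu_\nu\|_k
 \le\frac\ell L\sup_{v\ge u}\|\mu_{3,L}-\mu_{3,v}\|_k=o(1/L).
\]
Sample $\nu^u$ and $\omega_L$ as in Proposition~\ref{prop:discrete}, keeping a
realisation with $\|\mu_{\omega'}-\mu_{\omega_L}\|_k+|\Delta|=O(L^{-2})$. This yields
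an $m$-escaping sequence with $\KSD(\Q_n)=o(1/\log n)$.
\end{remark}

\subsection{Kernels with critical decay}

It remains to treat $p=2$, which includes the kernel $(1+|x|^2/\sigma^2)^{-1}$.

\begin{theorem}[Critical kernels]
\label{thm:critical}
Let $d\ge2$, $p=2$ and $0<m<1$. Put $W(n)=\log\log n$ if $d=2$, and $W(n)=\log n$ if
$d\ge3$. For every target in $\G_d$, every $m$-escaping sequence
$\Q_N\in\G_{d,n_N}$ satisfies
\[
 \liminf_N\ \KSD(\Q_N)\sqrt{W(n_N)}>0.
\]
Some $m$-escaping sequence $\Q_n\in\G_{d,n}$ satisfies $\KSD(\Q_n)=O(W(n)^{-1/2})$.
\end{theorem}

\begin{proof}
\step{Step 1: the lower bound.}
For $i\ge1$, let $U_i$ be the uniform probability on the ball $\{|x|\le2^i\}$ of
$\R^d$. Put $w_i=i$ if $d=2$, and $w_i=1$ if $d\ge3$. Integrating $(1+|z|)^{-2}$ over
balls shows that $k*U_i\le Cw_i4^{-i}$ everywhere, and that $k*U_i\ge cw_i4^{-i}$ on
$\{|x|\le2^{i-1}\}$. For $2\le r\le R$, let
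\[
 \mathcal I=\{i:2r\le2^i\le4R\},\qquad
 \rho=\sum_{i\in\mathcal I}\frac{2^i}{w_i}U_i,\qquad f=(k*\rho)\,(1,\dots,1).
\]
Then $|f|\le C/r$. On $\R_+^d$ we have $\ip x{f(x)}\ge0$. If moreover $r\le|x|\le R$,
the index with $2|x|\le2^i<4|x|$ shows that $\ip x{f(x)}\ge c$. Finally,
\[
 \|f\|_{\mathcal H_K}^2=d\|\rho\|_k^2
 \le C\sum_{i,j\in\mathcal I,\ i\le j}\frac{2^{i-j}}{w_i}
 \le C\sum_{i\in\mathcal I}\frac1{w_i}.
\]
Testing the Stein operator on $f$ gives
\[
 \Q(r\le|x|\le R)\le C\,\KSD(\Q)\Bigl(\sum_{i\in\mathcal I}\frac1{w_i}\Bigr)^{1/2}
 +\frac Cr.
\]
Apply this to the annuli of Corollary~\ref{cor:window}, with $A$ fixed so large that
the error terms $CA^{-1/4}$ and $C/A$ add up to less than $m/2$. The set $\mathcal I$
has at most $\log_2(4An_N)$ elements, so the sum is $O(W(n_N))$. The lower bound
follows.

\step{Step 2: the examples.}
For $d=2$, combine \eqref{eq:loglog} with Proposition~\ref{prop:discrete}. For
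$d\ge3$, take $\omega_L=(\ell/L)\zeta_{3,L}$. As $|x|+|y|\ge|x-y|$, the computation in
\eqref{eq:riesz} gives
\[
 \|\mu_{3,L}\|_k^2\le C\int_{\R^3}\frac{\exp(-e^{-L}|z|)}{|z|(1+|z|)^2}\,\dd z\le CL.
\]
So $I(\omega_L)=O(L^{-1/2})$, and Proposition~\ref{prop:discrete} applies again.
\end{proof}

\subsection*{Statement on AI use}

The statements, proofs and text of this paper were produced by an AI system (Claude).
They have not been refereed or checked by numerical experiments.

\appendix
\refstepcounter{section}
\renewcommand{\thesubsection}{\thesection-\arabic{subsection}}
\section*{Appendix}

\subsection{The Fourier estimate in the proof of Theorem~\ref{thm:plane}}
\label{app:fourier}

We show that $\|H_v-H_L\one_{\{|t|>e^{-v}\}}\|_{L^2(\R^2)}\le C$ for $v\le L$. We have
$H_v(t)=e^vH_0(e^vt)$, and this scaling preserves the norm of $L^2(\R^2)$. So we may
take $v=0$. On the unit disc, $|H_0|\le1$. It remains to bound $H_L-H_0$ on
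$\{|t|>1\}$.

By \eqref{eq:shell}, $\partial_vH_v(t)=e^v\widehat G(e^vt)$, where
\[
 G(x)=\frac2\pi\,\frac x{|x|}\,e^{-|x|}\,\one_{\R_+^2}(x).
\]
This function is bounded and has bounded variation, so
$\|G(\cdot+y)-G\|_{L^2}^2\le C|y|$. Apply Plancherel's formula and average over
$|y|\le1/R$. The average of $|e^{\im\ip ty}-1|^2$ is bounded below for $|t|>R$, so
$\int_{|t|>R}|\widehat G|^2\,\dd t\le C/R$. By Minkowski's inequality,
\[
 \|(H_L-H_0)\one_{\{|t|>1\}}\|_{L^2}
 \le\int_0^L\|\widehat G\,\one_{\{|t|>e^v\}}\|_{L^2}\,\dd v
 \le C\int_0^\infty e^{-v/2}\,\dd v.
\]
This proves the estimate. \qed

\subsection{Construction of the function in \eqref{eq:certificate}}
\label{app:certificate}

Non-negative functions vanishing on the atoms are a standard device in sparse measure
recovery \citep{deCastro2012}. We obtain one from the remainder formula for
multipoint Pad\'e approximants \citep{Gonchar1978}, which we rederive.

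Let $s_1,\dots,s_{n_0}$ be the atoms of $\nu$, and let
$B(z)=\prod_j(z+|s_j|^{-2})^2$. Let $\beta$ be the image under $z=\tau^2$ of the
measure
\[
 \frac{\tau^2(1-\tau^2)^{(d-1)/2}}{B(\tau^2)}\,\dd\tau,\qquad-1<\tau<1.
\]
Let $\Pi$ be the monic orthogonal polynomial of degree $2n_0$ for $\beta$. Its zeros
lie in $(0,1)$ and its degree is even, so $\Pi(-y)>0$ for $y\ge0$.

For an integer $i\ge0$, the one-dimensional marginals of $(1-|t|^2)^i$ on the unit
ball are a positive multiple of $(1-\tau^2)^{i+(d-1)/2}$. Expanding $\Pi(z)$ in powers
of $1-z$, we find a polynomial $g$ in $|t|^2$ whose marginal on the unit ball, in
every direction, is $\Pi(\tau^2)(1-\tau^2)^{(d-1)/2}$. With this $g$ and
$y=|s|^{-2}$, the function $h$ of \eqref{eq:certificate} is
\[
 h(s)=\int\frac{\Pi(z)B(z)}{z+y}\,\beta(\dd z)
 =B(-y)\int\frac{\Pi(z)}{z+y}\,\beta(\dd z)
 =\frac{B(-y)}{\Pi(-y)}\int\frac{\Pi(z)^2}{z+y}\,\beta(\dd z).
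\]
The last two equalities hold because $(B(z)-B(-y))/(z+y)$ and
$(\Pi(z)-\Pi(-y))/(z+y)$ are polynomials in $z$ of degree less than $2n_0$, hence
orthogonal to $\Pi$.

The final expression is non-negative, vanishes at each $s_j$, and has a positive limit
as $|s|\to\infty$. Multiplying $g$ by a large constant and taking $T$ large gives
\eqref{eq:certificate}. \qed

\end{document}
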